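# A Sharp Threshold for Long-Horizon Oscillation in the Merton Problem without Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ekeland and Pirvu obtained an equilibrium policy for the finite-horizon Merton problem with CRRA utility and general discounting by solving a scalar integral equation. We ask whether this policy has a limit as the horizon grows. If relative risk aversion is below $1/2$, it need not. For any market parameters we construct a strictly decreasing discount function, with nearly constant discount rate, whose equilibrium consumption rate oscillates forever by any prescribed factor. The value $1/2$ is optimal. If relative risk aversion is at least $1/2$, the consumption rate converges for every discount function that has a bounded discount rate and meets an integrability condition. The examples meet both requirements.

**Key words:** Merton problem, Non-exponential discounting, Equilibrium policies, Long horizons, Hardy inequality

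**JEL classification:** G11, D15

**Mathematics Subject Classification:** 91G10, 45G10, 45M05

## 1 Introduction

An investor who discounts at a non-constant rate, and cannot commit, plays a game against her future selves. With an infinite horizon this game can have many equilibria. A standard way to choose one is to solve the game with horizon $T$ and let $T\to\infty$. This paper finds the range of CRRA preferences in which that procedure is guaranteed to work.

**Existing Research**

Equilibrium policies in continuous time were defined by Ekeland and Lazrak [5]. Ekeland and Pirvu [7] brought them to the Merton problem and found examples with two stationary equilibria. In [8] they treated a general discount function on a finite horizon. For CRRA utility they reduced the problem to a scalar integral equation, which they solved by approximating the discount function with sums of exponentials. Their bounds on the solution [8, Lemma 5.1] deteriorate exponentially in $T$. Ekeland, Mbodji and Pirvu [6] extended the model and showed that the consumption rate can be non-monotone in time. Mbodji [14] considers general utilities. Both papers keep the horizon fixed.

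In discrete time, Krusell and Smith [11] showed that infinite-horizon equilibria are indeterminate under quasi-geometric discounting. For such discounting, Laibson [12] and Krusell, Kuruşçu and Smith [10] select the limit of the finite-horizon equilibria. Luttmer and Mariotti [13] study linear policies with arbitrary discount factors in an exchange economy. For the equation of [8] with a general discount function, we know of no published convergence theorem and no published example of permanent oscillation.

**Our Contributions**

Let the utility be $x^p/p$, so that relative risk aversion is $1-p$.

For every $p\in(1/2,1)$ we give an explicit discount function for which the construction of [8] has no limit as $T\to\infty$. The consumption rate stays between two positive constants, but the ratio of its upper and lower limits is as large as we please. There is exactly one stationary consumption rate in this example. The oscillation survives small perturbations, and it also occurs for finite linear combinations of real exponentials.

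We then prove that no such example exists for $p\le1/2$, provided the discount rate is bounded and an integrability condition holds (Assumption 2.1). The discount rate need not be monotone, and the stationary equation may have several roots, simple or not. The hard range is $0<p\le1/2$. There we show that a Riccati inequality, of the kind associated with Hardy's inequality, is preserved by the equilibrium equation.

**Organization of the paper**

Section 2 recalls the model and the integral equation. Section 3 states the two theorems and then the lemmas for each range of $p$. The Appendix gives the proofs.

## 2 The problem formulation

### 2.1 The model description

The market has interest rate $r>0$ and one stock with excess return $\mu>0$ and volatility $\sigma>0$. If a proportion $\zeta$ of wealth is held in the stock and wealth is consumed at the proportional rate $c$, then
$$dX=X\big[(r+\mu\zeta-c)\,dt+\sigma\zeta\,dW\big].$$
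A discount function is a positive $C^1$ function $h$ on $[0,\infty)$ with $h(0)=1$. The investor at time $t$ evaluates a policy by
$$\mathbb E\Big[\int_t^Th(s-t)U_p(c(s)X(s))\,ds+h(T-t)U_p(X(T))\Big],$$
where $p<1$, $U_p(x)=x^p/p$ and $U_0=\log$. A feedback policy is an equilibrium if no deviation on $[t,t+\epsilon]$ gains more than $o(\epsilon)$; see [8, Definition 3.1]. Put
$$\gamma=1-p,\qquad K=p\Big(r+\frac{\mu^2}{2\gamma\sigma^2}\Big),\qquad g(s)=h(s)e^{Ks}.$$

### 2.2 The equilibrium policy

By [8, Section 4] (see also [6, Section 5]), the policy $\zeta=\mu/(\gamma\sigma^2)$, $c=\lambda(t)^{-1/\gamma}$ is an equilibrium when $\lambda$ solves
$$\lambda(t)=\int_t^Tg(s-t)\lambda(s)^{-p/\gamma}e^{-p\int_t^s\lambda^{-1/\gamma}}ds+g(T-t)e^{-p\int_t^T\lambda^{-1/\gamma}}.\tag{2.1}$$
For $p\ne0$ its value function is $\lambda(t)U_p(x)$. All our results concern this policy.

Let $\bar c(\tau)=\lambda(T-\tau)^{-1/\gamma}$ be the consumption rate when time $\tau$ remains. With any positive continuous function $c$ we associate
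$$y(\tau)=\exp\Big(p\int_0^\tau c\Big),\qquad u=c^py,\qquad V=c^{-\gamma}y.$$
For $c=\bar c$, equation (2.1) becomes
$$V(\tau)=g(\tau)+\int_0^\tau g(s)u(\tau-s)\,ds,\tag{2.2}$$
which does not involve $T$. Differentiating, and using $u=\bar cV$, gives
$$\gamma\,\bar c'/\bar c=Q-\gamma\bar c,\qquad\bar c(0)=1.\tag{2.3}$$
Here $Q(\tau)$ is the average of $-g'(s)/g(s)$ over $s\in[0,\tau]$, weighted by the terms on the right of (2.2).

Equation (2.2) has a unique local solution by the contraction principle. By (2.3), $\log\bar c$ is bounded on bounded intervals. Hence $\bar c$ is defined on $[0,\infty)$.

### 2.3 Discount function

A constant consumption rate $b>0$ solves the infinite-horizon version of (2.1) exactly when $\beta(b)=1$, where
$$\beta(b)=b\int_0^\infty g(s)e^{-pbs}\,ds.$$
This is the stationary equation of [7]. We call its roots *stationary rates*.

**Assumption 2.1.** The discount rate $-h'/h$ is bounded, $\int_0^\infty g<\infty$, and $1<\beta(b)<\infty$ for some $b>0$.

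We then write $M=\sup|g'/g|$. Since $g$ and $g'$ are integrable, $g$ is bounded and tends to $0$.

The last condition is automatic for $p\ge0$; for $p>0$ we have $\beta(\infty)=1/p$. For $h(s)=e^{-\rho s}$ the assumption is the usual condition $\rho>K$ for the infinite-horizon Merton problem. It also holds for every discount function that is a finite linear combination of exponentials $e^{-\rho_is}$ with all $\rho_i>K$.

### 2.4 The objective

With horizon $T$ the investor consumes at the rate $\bar c(T-t)$ at time $t$. The finite-horizon policies therefore converge if and only if $\bar c$ has a limit at infinity. We determine the values of $p$ for which Assumption 2.1 guarantees this.

## 3 The Main Result

### 3.1 Oscillation and convergence

**Theorem 3.1.** *Let $1/2<p<1$, $0<\eta<K$ and $\Gamma>1$. Put $k=p/\gamma$ and fix an integer $n>1/(k-1)$. Define*
$$h(s)=e^{-(K+\delta)s}\big(1+N\sin^{2n}\omega s\big)\big(\Lambda-(\Lambda-1)e^{-\eta s/(2\Lambda)}\big),\tag{3.1}$$
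*where $\delta=\Lambda^{-k}$ and $\omega=\Lambda^{-(1+k)/2}$. If $N$ is large enough, and then $\Lambda$ is large enough, the following hold.*

1. *Assumption 2.1 is satisfied and $|h'/h+K|<\eta$. In particular $h$ is strictly decreasing and integrable.*
2. *$\limsup_{\tau\to\infty}\bar c(\tau)\ge\Gamma\liminf_{\tau\to\infty}\bar c(\tau)>0$.*
3. *There is exactly one stationary rate.*

*Properties 1 and 2 also hold for some discount function whose discount rate is eventually constant, and for some finite linear combination of real exponentials.*

The proof is in Appendix C.

**Theorem 3.2.** *Let $p\le1/2$. Under Assumption 2.1, $\bar c(\tau)$ converges to a stationary rate as $\tau\to\infty$.*

The proof is in Appendices F and G.

**Remark 3.3.** Since $\lambda(0)=\bar c(T)^{-\gamma}$, the value function also fails to converge in Theorem 3.1. The discount rate of (3.1) is not monotone, and the long-run consumption rates in the example are small. We make no claim about pure hyperbolic discounting with $p>0$, which violates Assumption 2.1.

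### 3.2 The case $p>1/2$

Let $P(\vartheta)=1+N\sin^{2n}\vartheta$. Write $\langle\cdot\rangle$ for the mean over $\mathbb R/\pi\mathbb Z$, and $\star$ for convolution with respect to this mean. Let $\mathcal T_+$ be the set of strictly positive $\pi$-periodic trigonometric polynomials of degree at most $2n$. It is open in a finite-dimensional space. For $\Psi\in\mathcal T_+$ put
$$\mathcal F(\Psi)=P\star\Psi^{-k}-\Psi,\qquad\mathcal J(\Psi)=\frac{\langle\Psi^{-k}\,(P\star\Psi^{-k})\rangle}{\langle\Psi^{1-k}\rangle^{2k/(k-1)}}.$$

The shape of $\bar c^{-\gamma}$ over one period will follow the vector field $\mathcal F$ approximately, starting near a multiple of $P$. The function $\mathcal J$ prevents this shape from flattening. It is a scale-invariant form of the Lyapunov function for symmetric networks of Cohen and Grossberg [4]. Similar quotients occur in the reverse Hardy–Littlewood–Sobolev inequalities [3].

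**Lemma 3.4.** *Let $n(k-1)>1$.*

1. *$d\mathcal J(\Psi)[\mathcal F(\Psi)]\le0$, with equality only at critical points of $\mathcal J$.*
2. *$(\max\Psi/\min\Psi)^{2k}\ge\langle P\rangle/\mathcal J(\Psi)$.*
3. *$\langle P\rangle/\mathcal J(P)\to\infty$ as $N\to\infty$.*

The proof is in Appendix A.

For the discount function (3.1), and with $y,u$ computed from $\bar c$, define
$$\Psi_\tau(\vartheta)=\frac1{y(\tau)}\Big[e^{-\delta\tau}P(\vartheta)+\int_0^\tau e^{-\delta(\tau-s)}P(\vartheta-\omega s)u(s)\,ds\Big],\qquad\tau_0=\sqrt{\Lambda/\omega}.$$

**Lemma 3.5.** *Fix $n,N,\eta$ and let $\Lambda\to\infty$. Then $\mathcal J(\Psi_{\tau_0})\to\mathcal J(P)$. For $\tau\ge\tau_0$, the function $\Psi_\tau$ stays in a compact set $\mathcal K\subset\mathcal T_+$ independent of $\Lambda$. Uniformly in $\tau\ge\tau_0$,*
$$\bar c(\tau)^{-\gamma}=\Lambda\big[\Psi_\tau(\omega\tau)+o(1)\big],\tag{3.2}$$
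$$\partial_\tau\Psi_\tau=\delta\big[\Psi_\tau(\omega\tau)^{-k}P(\cdot-\omega\tau)-\Psi_\tau+o(1)\big].\tag{3.3}$$
*The same holds if $\bar c$ is computed from another discount function $\tilde h$, provided that $\tilde g=\tilde he^{K\cdot}$ is close enough to $g$ in $L^1$ and $L^\infty$. The required closeness depends on $\Lambda$.*

The proof is in Appendix B.

### 3.3 The case $0<p\le1/2$

Suppose Assumption 2.1 holds. For any $p\in(0,1)$, equation (2.3) gives $\bar c\le\max(1,M/\gamma)$. As $y$ is increasing, (2.2) gives $\bar c^{-\gamma}\le\sup g+(\sup\bar c)^p\int g$. Thus $\bar c$ is Lipschitz and, for some constants $c_\pm$,
$$0<c_-\le\bar c\le c_+.\tag{3.4}$$

Extend $\bar c$ by $1$ to negative times. Let $\Omega$ be the set of limit points of $\bar c(\tau+\cdot)$ as $\tau\to\infty$, for locally uniform convergence on $\mathbb R$. It is nonempty, compact and invariant under translations.

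Write $(g*u)(\tau)=\int_0^\infty g(s)u(\tau-s)\,ds$. By dominated convergence and then differentiation, every $c\in\Omega$ satisfies
$$V=g*u,\qquad\gamma c'/c=Q-\gamma c,\qquad Q=-\frac{g'*u}{g*u}\tag{3.5}$$
on $\mathbb R$. A constant in $\Omega$ is a stationary rate. Stationary rates are isolated, because $\beta$ is analytic on $(0,\infty)$ and $\beta(0+)=0$.

For $b>0$ put $w_b(\tau)=y(\tau)e^{-pb\tau}$. The next lemma is the main step.

**Lemma 3.6.** *Let $0<p\le1/2$, and let $\Omega'\subset\Omega$ be nonempty, closed and invariant under translations. Then $\Omega'$ contains a constant $a$ with the following property. For each $c\in\Omega'$ there is a nondecreasing function $\tilde w$ such that $\tilde w/w_a$ lies between two positive constants. If $c\to a$ at $+\infty$ or at $-\infty$, then $\tilde w/w_a\to1$ at that end.*

The proof is in Appendix D.

**Remark 3.7.** For $p=1/2$, the differential inequality (4.2) used in the proof is the classical Riccati criterion (see Beesack [1]) for the Hardy inequality
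$$\int f^2(\varphi')^2\ge\frac{a^2}4\int f^2\varphi^2.$$
In this case $V=u^{-1}\int_{-\infty}^\tau u^2$ is a Darboux transform of $u$, which carries the criterion from $V$ to $u$. The convolution $V=g*u$ carries it from $u$ to $V$, with a strict gain unless $u$ is an exponential. The proof extends this mechanism to $p<1/2$.

We must still prevent $\bar c$ from repeatedly approaching $a$ and leaving it. For $c\in\Omega$ and $b>0$ put
$$z=c/b,\qquad f_b=w_bz^p,\qquad\nu_b(s)=bg(s)e^{-pbs},\qquad\bar\nu_b(s)=\int_s^\infty\nu_b.$$
Then
$$w_b'=pb(z-1)w_b,\qquad\nu_b*f_b=w_bz^{-\gamma},\qquad(\bar\nu_b*f)'=\beta(b)f-\nu_b*f.\tag{3.6}$$
It follows that the function $E_b=w_b-pb\,\bar\nu_b*f_b$ satisfies
$$E_b'=pb\,w_b\big[(z-1)(1-z^{-\gamma})+(1-\beta(b))z^p\big].\tag{3.7}$$
So $E_b$ is nondecreasing if $\beta(b)\le1$. For $\beta(b)\ge1$ there is a local counterpart.

**Lemma 3.8.** *Let $0<p\le1/2$ and $\beta(a)=1$. There are $q\ge1$ and $\epsilon_0>0$ with the following property. Suppose that $c\in\Omega$, $|c-a|\le\epsilon_0$ on $(-\infty,0]$, $|b-a|\le\epsilon_0$ and $\beta(b)\ge1$. Then*
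$$D_b=w_b^{-q}\big(1-q\log^2z\big)-pb\,\bar\nu_b*f_b^{-q}$$
*is nondecreasing on $(-\infty,0]$, and strictly increasing there if $\beta(b)>1$. Moreover $D_b(0)$ is continuous on the set of such pairs $(b,c)$.*

The proof is in Appendix E.

### 3.4 The case $p\le0$

For $p=0$ the solution is explicit. For $p<0$, a change of unknown makes (2.2) order preserving and homogeneous. Convergence then follows by comparison, as shown in Appendix G.

## 4 Appendix

The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

### A Proof of Lemma 3.4

Put $f=\Psi^{-k}$, $I=\langle f\,(P\star f)\rangle$ and $\theta=I/\langle f\Psi\rangle$. Since $P$ is even,
$$d\log\mathcal J(\Psi)[\varphi]=-\frac{2k}I\big\langle\Psi^{-k-1}(P\star f-\theta\Psi)\,\varphi\big\rangle.$$
This vanishes for $\varphi=\Psi$, so $\mathcal J$ is scale invariant and
$$d\log\mathcal J(\Psi)[\mathcal F(\Psi)]=-\frac{2k}I\big\langle\Psi^{-k-1}(P\star f-\theta\Psi)^2\big\rangle.$$
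The two formulas give part 1.

The numerator of $\mathcal J$ is at least $\langle P\rangle(\max\Psi)^{-2k}$, and its denominator is at most $(\min\Psi)^{-2k}$. This gives part 2.

For part 3, constants are independent of $N$. From $|\sin(\vartheta-\vartheta')|\le|\sin\vartheta|+|\sin\vartheta'|$ we get $P(\vartheta-\vartheta')\le C(P(\vartheta)+P(\vartheta'))$. As $P\ge1$, the numerator of $\mathcal J(P)$ is at most $C\langle P^{1-k}\rangle^2$. Also $P\le2$ for $|\vartheta|\le N^{-1/(2n)}$, so $\langle P^{1-k}\rangle\ge\kappa N^{-1/(2n)}$. Hence
$$\mathcal J(P)\le C\langle P^{1-k}\rangle^{-2/(k-1)}\le CN^{1/(n(k-1))}=o(N),$$
while $\langle P\rangle\ge\kappa N$. $\square$

### B Proof of Lemma 3.5

Constants are independent of $\Lambda$. Since $k>1$, the quantities $\Lambda/\tau_0$, $\omega\tau_0$, $\delta/\omega$ and $\Lambda\delta$ all tend to $0$. Write $g(s)=g_0(s)e^{-\delta s}P(\omega s)$, where $g_0$ is the last factor of (3.1). The function $g_0'/g_0$ is decreasing, and
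$$0<g_0'/g_0\le\eta/2,\qquad g_0\ge1,\qquad g_0(s)\ge\kappa\min(1+s,\Lambda).$$
Put $\mathcal M(\tau)=\langle\Psi_\tau\rangle/\langle P\rangle$. Since $\Psi_\tau$ is a positive combination of translates of $P$, we have $\mathcal M\le\Psi_\tau\le(1+N)\mathcal M$.

*Step 1: the interval $[0,\tau_0]$.* The average in (2.3) satisfies $Q(\tau)\le-g_0'(\tau)/g_0(\tau)+C\omega$. Integrating gives $\bar c\le Cg_0^{-1/\gamma}$ on $[0,\tau_0]$. Hence
$$\int_0^{\tau_0}(\bar c+\bar c^p)\le C\int_0^{\tau_0}g_0^{-k}\le C,\qquad\bar c^p\le C\delta\ \text{ on }[\tau_0/2,\tau_0].\tag{4.1}$$
So $y(\tau_0)\le C$ and $1/C\le\mathcal M(\tau_0)\le C$. As $\omega\tau_0\to0$, we get $\Psi_{\tau_0}=\mathcal M(\tau_0)(P+o(1))$. Therefore $\mathcal J(\Psi_{\tau_0})\to\mathcal J(P)$.

*Step 2: later times.* Choose $\mathcal M_\pm>0$, independent of $\Lambda$, such that
$$\mathcal M_-<\mathcal M(\tau_0)<\mathcal M_+,\qquad((1+N)\mathcal M_-)^{-k}>\mathcal M_-,\qquad\mathcal M_+^{-k}<\mathcal M_+.$$
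Choose $C_1$ larger than $\mathcal M_-^{-k}$ and than the last constant in (4.1). Consider the maximal interval starting at $\tau_0$ on which
$$\mathcal M_-\le\mathcal M\le\mathcal M_+,\qquad\bar c^p\le C_1\delta.$$

By (2.2) and the monotonicity of $y$,
$$\big|\Lambda^{-1}\bar c(\tau)^{-\gamma}-\Psi_\tau(\omega\tau)\big|\le Ce^{-\eta\tau/(2\Lambda)}+C\int_0^\tau e^{-\eta(\tau-s)/(2\Lambda)}\bar c(s)^p\,ds.$$
Split the integral at $\tau_0/2$ and use (4.1). On our interval the right side is at most $Ce^{-\eta\tau_0/(4\Lambda)}+CC_1\Lambda\delta=o(1)$. This proves (3.2) there. Consequently
$$\bar c^p=\delta\big[\Psi_\tau(\omega\tau)^{-k}+o(1)\big]<C_1\delta,\qquad\bar c=o(\delta).$$

The exact identity
$$\partial_\tau\Psi_\tau=\bar c^pP(\cdot-\omega\tau)-(\delta+p\bar c)\Psi_\tau$$
now gives (3.3). Taking means yields $\mathcal M'=\delta[\Psi_\tau(\omega\tau)^{-k}-\mathcal M+o(1)]$. For large $\Lambda$ this is positive when $\mathcal M=\mathcal M_-$ and negative when $\mathcal M=\mathcal M_+$. So the interval is $[\tau_0,\infty)$, and we can take
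$$\mathcal K=\{\Psi\in\mathcal T_+:\ \mathcal M_-\le\Psi\le(1+N)\mathcal M_+\}.$$

*Step 3: perturbations.* Fix $\Lambda$. By Gronwall's lemma, the solution of (2.2) on $[0,\tau_0]$ depends continuously on $g$ in the supremum norm. For $\tilde g$ close to $g$, the bound $\bar c\le Cg_0^{-1/\gamma}$ therefore holds with a doubled constant, and the rest of Step 1 follows. In Step 2 we have $\bar c\le C$ up to the end of the maximal interval. The estimate leading to (3.2) thus acquires only the extra term $C(\|\tilde g-g\|_\infty+\|\tilde g-g\|_1)$. Nothing else changes. $\square$

### C Proof of Theorem 3.1

*Property 1.* We have $g\le(1+N)\Lambda e^{-\delta s}$, and $|g'/g|\le\eta/2+\delta+C\omega<3\eta/4$ for large $\Lambda$. This proves property 1. By (3.4), $\liminf\bar c>0$.

*Property 2.* By Lemma 3.4 we can fix $N$ so that $\mathcal J(\Psi)\le2\mathcal J(P)$ implies $\max\Psi/\min\Psi\ge(2\Gamma)^\gamma$. By Sard's theorem, the smooth function $\mathcal J$ has a regular value $j\in(\mathcal J(P),2\mathcal J(P))$. By Lemma 3.4 and compactness, there is $\kappa>0$, independent of $\Lambda$, with
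$$d\mathcal J[\mathcal F]\le-\kappa\quad\text{on }\mathcal K\cap\{j-\kappa\le\mathcal J\le j\}.$$

Put $\tau_i=\tau_0+i\pi/\omega$ and $\epsilon=\pi\delta/\omega=o(1)$. By (3.3), $\Psi_\tau=\Psi_{\tau_i}+O(\epsilon)$ on $[\tau_i,\tau_{i+1}]$. Integrating (3.3) over this period gives, uniformly in $i$,
$$\Psi_{\tau_{i+1}}=\Psi_{\tau_i}+\epsilon\big(\mathcal F(\Psi_{\tau_i})+o(1)\big).$$
For large $\Lambda$, each step therefore changes $\mathcal J$ by less than $\kappa$, and it decreases $\mathcal J$ whenever $\mathcal J(\Psi_{\tau_i})\in[j-\kappa,j]$. Since $\mathcal J(\Psi_{\tau_0})<j$, we get $\mathcal J(\Psi_{\tau_i})\le j$ for all $i$.

By (3.2), $\bar c^{-\gamma}=\Lambda[\Psi_{\tau_i}(\omega\tau)+o(1)]$ on $[\tau_i,\tau_{i+1}]$. Hence $\max\bar c/\min\bar c\ge\Gamma$ on every one of these intervals. This proves property 2.

*Property 3.* Since $g\ge e^{-\delta s}$, we have $\beta(b)>1$ for $b>\delta/\gamma$. For $b\le\delta/\gamma$, integration over $[1/\delta,2/\delta]$ gives $\beta(b)\ge\kappa b\Lambda/\delta$. So every root satisfies $b\le C\delta/\Lambda$. At a root,
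$$b\beta'(b)=1-pb^2\int_0^\infty sg(s)e^{-pbs}ds\ge1-Cb^2\Lambda/\delta^2\ge1-C/\Lambda>0.$$
Thus $\beta$ crosses the level $1$ only upwards. As $\beta(0+)=0$, there is exactly one root.

*The two variants.* Fix $\Lambda$ large. Let $\varphi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,S]$ and to $0$ beyond $2S$, with $|\varphi'|\le2/S$. Put
$$g_1(s)=e^{-\delta s}\big[g_0(s)P(\omega s)\big]^{\varphi(s)}.$$
As $S\to\infty$, $g_1\to g$ in $L^1$ and $L^\infty$, and eventually $\sup|g_1'/g_1|<\eta$. By the last part of Lemma 3.5, properties 1 and 2 hold for $g_1e^{-Ks}$. Its discount rate is constant beyond $2S$.

Finally, $g_1(s)=e^{-\delta s}\psi(e^{-\delta s})$ with $\psi\in C^1[0,1]$, $\psi\ge1$ and $\psi(1)=1$. Replace $\psi$ by a polynomial that is close to it in $C^1$ and equals $1$ at $1$. This gives a finite linear combination of real exponentials with properties 1 and 2. $\square$

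### D Proof of Lemma 3.6

*Step 1: two identities.* For $f,R>0$ put
$$\Phi(f,R)=R\big[p(f/R)^{1/p}+\gamma(f/R)^{-1/\gamma}\big].$$
The bracket is a strictly convex function of $f/R$, with minimum $1$. For $a>0$ we study the inequality
$$R'\ge pa\,\Phi(f,R).\tag{4.2}$$
For $\chi\in\mathbb R$ put
$$A=\frac{e^\chi}{pe^\chi+\gamma},\qquad B=\frac1{pe^\chi+\gamma},\qquad H=A^{-p}B^{-\gamma}=pe^{\gamma\chi}+\gamma e^{-p\chi}.$$
Then $pA+\gamma B=1$, and $B$ maps $\mathbb R$ diffeomorphically onto $(0,1/\gamma)$. The function $H$ is convex, tends to infinity at both ends, and has the strict minimum $H(0)=1$. With $\xi=aH(\chi)/c$, define
$$G_a(c,\chi)=c\,(1-\xi^{1/\gamma}),\qquad\tilde G_a(c,\chi)=\frac p\gamma\,c\,(1-\xi^{1/p}).$$
The function $G_a$ is concave in $\chi$. Since $(\xi^\alpha-1)/\alpha$ is nondecreasing in $\alpha>0$, and $p\le\gamma$,
$$\tilde G_a\le G_a.\tag{4.3}$$
This is the only use of $p\le1/2$ in this proof.

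Let $\chi$ be any $C^1$ function. Then
$$R=a^pyA^{-p}\quad\Longrightarrow\quad R'-pa\,\Phi(u,R)=p\gamma BR\,\big(G_a(c,\chi)-\chi'\big),\tag{4.4}$$
$$R=a^{-\gamma}yB^\gamma\quad\Longrightarrow\quad R'-pa\,\Phi(V,R)=p\gamma AR\,\big(\tilde G_a(c,\chi)-\chi'\big).\tag{4.5}$$
To check these, note that $\xi=(cA/a)^{-p}(cB/a)^{-\gamma}$. In (4.4) we have $u/R=(cA/a)^p$, so
$$R'/R=pc-p\gamma B\chi',\qquad a\Phi(u,R)/R=c\,(pA+\gamma B\xi^{1/\gamma}).$$
In (4.5) we have $V/R=(cB/a)^{-\gamma}$, so
$$R'/R=pc-p\gamma A\chi',\qquad a\Phi(V,R)/R=c\,(pA\xi^{1/p}+\gamma B).$$

*Step 2: the critical level.* Call $a\ge c_-$ *admissible* if, for every $c\in\Omega'$, the inequality $\chi'\le G_a(c,\chi)$ has a bounded $C^1$ solution on $\mathbb R$.

There is $L$ such that $G_a(c,\chi)\le-c_-$ whenever $|\chi|\ge L$, $a\ge c_-$ and $c\in[c_-,c_+]$. Every bounded solution $\chi$ therefore satisfies $|\chi|\le L$, since otherwise it would be unbounded in one direction of time. The solution of the *equation* $\chi'=G_a(c,\chi)$ that starts from $L$ at time $-i$ stays between the given $\chi$ and $L$. Letting $i\to\infty$ along a subsequence, we obtain a bounded solution of the equation on $\mathbb R$.

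By the Arzelà–Ascoli theorem, the set of admissible levels is closed. It contains $c_-$ (take $\chi=0$). It contains no $a>c_+$, because $G_a$ is then uniformly negative. Let $a$ be its largest element. For the same reason, every constant $b\in\Omega'$ satisfies $b\ge a$.

Let $Y$ be the set of pairs $(c,\chi)$ with $c\in\Omega'$, $|\chi|\le L$ and $\chi'=G_a(c,\chi)$. It is compact and invariant under translations, and it projects onto $\Omega'$.

*Step 3: convolution.* For $(c,\chi)\in Y$ put $R_1=a^pyA(\chi)^{-p}$ and $R_2=g*R_1$. By (4.4), $R_1'=pa\,\Phi(u,R_1)$. Jensen's inequality and $V=g*u$ give
$$R_2'=pa\,g*\Phi(u,R_1)\ge pa\,\Phi(V,R_2).\tag{4.6}$$
Since $g>0$, equality at time $\tau$ forces $u/R_1$ to be constant on $(-\infty,\tau]$.

The ratio $R_1/u$ lies between positive constants, uniformly on $Y$. Hence so do $R_2/V$ and $\hat B=a(R_2/y)^{1/\gamma}$. Inequality (4.6) then gives
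$$\gamma\hat B'/\hat B\ge pc\,(\gamma\hat B-1)+\kappa,$$
with $\kappa$ uniform on $Y$. If $\gamma\hat B\ge1-\kappa/(2pc_+)$ at some time, then $\hat B$ grows exponentially from that time on, which is impossible. So $\hat B$ stays in a fixed compact subset of $(0,1/\gamma)$. We may therefore write $\hat B=B(\hat\chi)$, with $\hat\chi$ uniformly bounded.

By (4.5) and (4.3),
$$\hat\chi'\le G_a(c,\hat\chi)-d,\qquad d=\frac{R_2'-pa\,\Phi(V,R_2)}{p\gamma A(\hat\chi)R_2}\ge0.\tag{4.7}$$
The number $d(0)$ is a continuous function on $Y$, by dominated convergence. Its value at the pair translated by $\tau$ is $d(\tau)$.

*Step 4: the constant $a$ belongs to $\Omega'$.* Suppose it does not. If $d(0)=0$, then $u/R_1$, and hence $R_1'/R_1$, is constant on $(-\infty,0]$. So $u$ is an exponential there, and $c=u/(g*u)$ equals a constant $b$ there. Since $\Omega'$ is closed and invariant, $b\in\Omega'$. Thus $b>a$ and $G_a(c(0),0)>0$.

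It follows that $d(0)$ is bounded below by a positive constant on the compact set $\{G_a(c(0),0)\le0\}\subset Y$. So there are $\epsilon\in(0,1)$ and $\kappa>0$ such that
$$(1-\epsilon)d+\epsilon G_a(c,0)\ge\kappa$$
for all pairs in $Y$ and all times. By (4.7) and the concavity of $G_a$,
$$\big((1-\epsilon)\hat\chi\big)'\le G_a\big(c,(1-\epsilon)\hat\chi\big)-\kappa.$$
As $\hat\chi$ is uniformly bounded, a level slightly above $a$ is admissible. This contradicts the choice of $a$.

*Step 5: the function $\tilde w$.* Given $c\in\Omega'$, choose $(c,\chi)\in Y$ and put
$$\tilde w=w_aA(\chi)^{-p}=a^{-p}e^{-pa\tau}R_1.$$
It is comparable to $w_a$. It is nondecreasing because $\Phi(u,R_1)\ge R_1$.

Suppose $c\to a$ at one end. Any limit of translates of $\chi$ towards that end is a bounded solution on $\mathbb R$ of $\chi'=a(1-H(\chi)^{1/\gamma})$. Such a solution is monotone, and both its limits equal the only rest point $0$, so it vanishes. Hence $\chi\to0$ and $\tilde w/w_a\to1$ at that end. $\square$

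### E Proof of Lemma 3.8

We choose $q$ below and require $\epsilon_0<a/(4q)$. For $\tau\le0$,
$$\bar\nu_b(s)+\nu_b(s)\le Ce^{-pbs},\qquad\Big|\log\frac{w_b(\tau-s)}{w_b(\tau)}\Big|\le2p\epsilon_0s.$$
These bounds justify the convolutions and their derivatives, and they give the continuity statement.

Drop the index $b$, and write $\beta=\beta(b)$ and $\ell=\log z$. Fix $\tau\le0$. Let $\mathbb E$ denote the mean in $s$ under the density $\nu/\beta$, and put
$$\Theta(s)=\frac{\beta f(\tau-s)}{w(\tau)z(\tau)^{-\gamma}},\qquad\Delta=\mathbb E|\Theta-1|.$$
By (3.6), $\mathbb E\Theta=1$. As $\epsilon_0\to0$, the numbers $\ell$, $\beta-1$ and $\Delta$ tend to $0$ uniformly.

Let $\psi(x)=x^{-q}-1+q(x-1)$. It is convex, and $\psi(x)\ge\psi(1+|x-1|)$ because $\psi''$ is decreasing. Hence $\mathbb E\Theta^{-q}-1\ge\psi(1+\Delta)$. By (3.6),
$$\frac{(w^{-q}-pb\,\bar\nu*f^{-q})'}{pb\,w^{-q}}=-q(z-1)-\beta z^{-qp}+\beta^{1+q}z^{q\gamma}\,\mathbb E\Theta^{-q}.$$
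The right side is at least
$$\big[z^{q\gamma}-z^{-qp}-q(z-1)\big]+\big[(\beta^{1+q}-1)z^{q\gamma}-(\beta-1)z^{-qp}\big]+z^{q\gamma}\psi(1+\Delta).$$
The first bracket equals $\frac12[q^2(\gamma^2-p^2)-q]\ell^2+O(\ell^3)$, and $\gamma\ge p$. The second equals $(\beta-1)(q+o(1))$. So, for fixed $q$ and small $\epsilon_0$,
$$\frac{(w^{-q}-pb\,\bar\nu*f^{-q})'}{pb\,w^{-q}}\ge-q\ell^2+\frac q2(\beta-1)+\frac{q^2}3\Delta^2.\tag{4.8}$$

Next, (3.5) gives $Q=\mathbb E[(-g'/g)\Theta]$, and integration by parts gives $\mathbb E[-g'/g]=b/\beta-pb$. Therefore
$$\gamma\,|\ell'+b(z-1)|\le b(\beta-1)+M\Delta.$$
For small $\epsilon_0$ we have $\frac2p\ell(z-1)\ge3\ell^2$ and $q|z-1|\le1$. Young's inequality then yields
$$-\frac{(w^{-q}\ell^2)'}{pb\,w^{-q}}=q(z-1)\ell^2-\frac{2\ell\ell'}{pb}\ge\ell^2-C_0\big(\Delta^2+(\beta-1)^2\big),\tag{4.9}$$
where $C_0$ depends only on $p$, $a$ and $M$.

Take $q=\max(1,3C_0)$, and then $\epsilon_0$ small. Adding $q$ times (4.9) to (4.8) gives $D_b'\ge\frac14pbq\,w^{-q}(\beta-1)$. $\square$

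### F Proof of Theorem 3.2 for $0<p\le1/2$

Let $a\in\Omega$ be given by Lemma 3.6 with $\Omega'=\Omega$. We show that $\bar c\to a$.

Write $e_b(c)=E_b(0)$, so that $E_b(\tau)=w_b(\tau)e_b(c(\tau+\cdot))$. This definition makes sense for every continuous $c$ with values in $[c_-,c_+]$. Since $\bar\nu_b(s)w_b(-s)\le b\|g\|_1e^{-pc_-s}$, the number $e_b(c)$ is jointly continuous in $b$ and $c$. Put
$$m=e_a(a)=1-pa\int_0^\infty\bar\nu_a=a\beta'(a).$$

For $c\in\Omega$, let $\tilde w_\pm$ be the limits of $\tilde w$ at $\pm\infty$. By (3.7),
$$E_a'\ge\kappa w_a(c-a)^2,\qquad|E_a|\le Cw_a.\tag{4.10}$$
If $\tilde w_-=0$, then $E_a(-\infty)=0$. If $\tilde w_->0$, then (4.10) shows that the Lipschitz function $c-a$ is square integrable on $(-\infty,0]$. In that case $c\to a$ and $w_a\to\tilde w_-$ at $-\infty$. In both cases
$$E_a(-\infty)=m\tilde w_-.\tag{4.11}$$
Since $a$ is an isolated root of $\beta=1$, one of the following two cases occurs.

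*Case 1: $\beta(b)<1$ for all $b>a$ close to $a$.* Then $m\le0$. Fix such a $b$. By (3.7), $E_b$ is strictly increasing for every element of $\Omega$. For the constant $a$ we have $E_b(\tau)=e_b(a)e^{-p(b-a)\tau}$, so $e_b(a)<0$.

We claim that $e_b\le0$ on $\Omega$. Otherwise the function $\phi(\tau)=e_b(\bar c(\tau+\cdot))$ is positive at arbitrarily large times. Since $a\in\Omega$, it is also negative on arbitrarily late intervals of length $2$. So there are $t_i\to\infty$ with $\phi(t_i)\ge0\ge\phi(t_i+1)$. A limit point of $\bar c(t_i+\cdot)$ then has $E_b(0)\ge0\ge E_b(1)$, a contradiction. Letting $b\downarrow a$ gives $e_a\le0$ on $\Omega$.

Now take $c\in\Omega$. The function $E_a$ is nondecreasing and nonpositive.

- If $m\tilde w_-=0$, then $E_a$ is constant by (4.11).
- Otherwise $m<0$ and $w_a$ is bounded below on $\mathbb R$. As $E_a$ is bounded, (4.10) gives $c\to a$ at $+\infty$. Hence $E_a(+\infty)=m\tilde w_+\le m\tilde w_-$, and $E_a$ is again constant.

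By (4.10), $c\equiv a$. Thus $\Omega=\{a\}$.

*Case 2: $\beta(b)>1$ for all $b>a$ close to $a$.* Then $m\ge0$. Suppose that $\bar c\not\to a$. Choose $\epsilon\in(0,\epsilon_0]$ smaller than $\limsup|\bar c-a|$, and such that $a$ is the only stationary rate in $[a-\epsilon,a+\epsilon]$.

We use the exit-time argument of the Butler–McGehee lemma (see [2]). Take $t_i\to\infty$ with $\bar c(t_i+\cdot)\to a$, and translate $\bar c$ to the first time after $t_i$ at which $|\bar c-a|=\epsilon$. A limit point $c\in\Omega$ satisfies
$$|c-a|\le\epsilon\ \text{ on }(-\infty,0],\qquad|c(0)-a|=\epsilon.$$
We show that
$$E_a(0)>m\tilde w_-,\qquad D_a(0)\ge m\tilde w_-^{-q},\tag{4.12}$$
where $\tilde w_-=0$ can occur only if $m=0$, and the last term is then read as $0$.

The first inequality follows from (4.10) and (4.11). If $\tilde w_->0$, then $D_a(-\infty)=m\tilde w_-^{-q}$, and the second follows from Lemma 3.8.

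Suppose $\tilde w_-=0$. Apply Lemma 3.6 to the set of limit points of $c(\tau+\cdot)$ as $\tau\to-\infty$. This set contains a stationary rate, which must be $a$. So $c(s_i+\cdot)\to a$ for some $s_i\to-\infty$. We have
$$w_a(s_i)^{-q}\big(m+o(1)\big)=D_a(s_i)\le D_a(0),$$
and $w_a(s_i)\to0$. Hence $m=0$.

Now let $b>a$ be close to $a$. For the constant function $a$, the function $D_b$ is a strictly increasing multiple of $e^{qp(b-a)\tau}$, so it is positive. By continuity, $D_b(s_i)>0$ for our function $c$ and large $i$. Lemma 3.8 gives $D_b(0)>0$, and letting $b\downarrow a$ gives $D_a(0)\ge0$. This proves (4.12).

Let $\Xi$ be a positive random variable that takes the value $f_a(-s)$ with weight $pa\,\bar\nu_a(s)\,ds$, and the value $\tilde w_-$ with weight $m$. These weights sum to $1$. Since $w_a(0)=1$, (4.12) gives
$$\mathbb E\,\Xi<1,\qquad\mathbb E\,\Xi^{-q}\le1.$$
This contradicts Jensen's inequality. $\square$

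### G Proof of Theorem 3.2 for $p\le0$

For $p=0$, equation (2.2) reads $1/\bar c(\tau)=h(\tau)+\int_0^\tau h$, and the claim follows.

Let $p<0$. The function $\beta$ is strictly increasing where it is finite. By Assumption 2.1 it has a unique root $a$, and the probability density $\nu(s)=ag(s)e^{-pas}$ has an exponential moment. Since $\nu'/\nu$ is bounded, there is $\epsilon>0$ with
$$\nu(\tau)+\int_\tau^\infty\nu+e^{-a\tau}=O(e^{-2\epsilon\tau}).$$
Put $Z(\tau)=\bar c(\tau)\exp\int_0^\tau(\bar c-a)$. Then $\bar c=aZ/\mathcal N$, and (2.2) becomes $Z^\gamma=\mathcal N/\mathcal D$, where
$$\mathcal N=ae^{-a\tau}+\int_0^\tau ae^{-as}Z(\tau-s)\,ds,\qquad\mathcal D=\nu(\tau)+\int_0^\tau\nu(s)Z(\tau-s)^p\,ds.$$

*Step 1: bounds.* Let $\phi(\tau)=1-\frac12e^{-\epsilon\tau}$. Suppose that $Z\le\theta\phi$ on $[0,\tau]$, with $\theta\ge1$ and $\tau\ge1$. With constants independent of $\theta$,
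$$\mathcal N\le\theta\phi(\tau)\big(1-\kappa e^{-\epsilon\tau}+Ce^{-2\epsilon\tau}\big),\qquad\mathcal D\ge(\theta\phi(\tau))^p\big(1-Ce^{-2\epsilon\tau}\big).$$
So $Z(\tau)<\theta\phi(\tau)$ once $\tau\ge\tau_*$, where $\tau_*$ does not depend on $\theta$. Choose $\theta$ with $Z<\theta\phi$ on $[0,\tau_*]$. Then $Z<\theta\phi$ everywhere.

With $\phi=1+\frac12e^{-\epsilon\tau}$ and $0<\theta\le1$, the same estimates hold with the inequalities and the signs of the error terms reversed. Thus $Z$ lies between two positive constants.

*Step 2: limits.* By (2.3), $Z'/Z=Q/\gamma-a$ is bounded. The limit points of $Z(\tau+\cdot)$ as $\tau\to\infty$ therefore form a compact invariant set $\mathcal Z$. Each $Z_0\in\mathcal Z$ solves
$$Z_0^\gamma=\frac{(ae^{-a\cdot})*Z_0}{\nu*Z_0^p}\quad\text{on }\mathbb R.$$
Positive multiples and translates of solutions are solutions, and the right side is strictly increasing in the past of $Z_0$.

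We compare translates, as in the classical proof of the renewal theorem [9, Chapter XI]. Fix $s\in\mathbb R$. Let $\theta$ be the maximum of $Z_0(s)/Z_0(0)$ over $\mathcal Z$, and let $Z_0$ attain it. Then $Z_0(s+\cdot)\le\theta Z_0$, with equality at $0$. Both sides are solutions, so they coincide on $(-\infty,0]$. Since $\log Z_0$ is bounded, $\theta=1$.

As $s$ was arbitrary, every element of $\mathcal Z$ is constant. Hence $\bar c=aZ/\mathcal N\to a$. $\square$
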